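# Infinite Differences of Nested Unambiguous Languages Can Be Pumped

Claude

*Autonomous unpublished manuscript*

Let $A$ be a finite alphabet and $k\ge 2$. As in Kracht [7], $\mathbb{Q}_k(A)$ is the class of **counter free** languages of **threshold** $k$, those which never distinguish $\vec u\vec v^k\vec w$ from $\vec u\vec v^{k+1}\vec w$. Call a word **$k$-power free** if it has no subword $\vec v^k$ with $\vec v\ne\epsilon$. The threshold puts no constraint on such words. So if $T$ is any set of them, both $T$ and $A^*-T$ are in $\mathbb{Q}_k(A)$. Kracht uses this twice, with $T$ a set of prefixes of an infinite square free word. Finite sets $T$ give his proof of nonlearnability, and infinite ones give uncountably many nonregular counter free languages.

Since the motivation in [7] comes from natural language, one would like to know which of these languages have a grammar, and in particular which are **unambiguous**, that is, generated by an unambiguous context free grammar. For $T$ itself the pumping lemma answers the question: it must be finite. For $A^*-T$ the pumping lemma does not help. Indeed, Main, Bucher and Haussler [8] use the fact that the words which are not prefixes of Thue's square free word form a context free language.

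Some particular sets $T$ have been treated. Autebert, Flajolet and Gabarró [1] showed that the complement of the set of *all* prefixes of an infinite word is unambiguous only if it is regular. Rampersad [14] excluded an unambiguous grammar when $T$ consists of the binary overlap free words or of the subwords of a generalised Thue–Morse word. These proofs rest on an enumeration of $T$, which is not available for an arbitrary set of power free words. Nor can one pump $T$ by way of a grammar, since the complement of an unambiguous language need not be context free [5].

We shall prove that it can be pumped all the same. **If $K\subseteq L$ are unambiguous and $L-K$ is infinite, then there are words with $\vec u\vec v\neq\epsilon$ such that $\vec x\vec u^n\vec y\vec v^n\vec z\in L-K$ for all $n$** (Theorem 12). Hence, for any set $T$ of $k$-power free words, $A^*-T$ is unambiguous only if $T$ is finite. The theorem contains the results just quoted from [1] and [14]. It also gives a positive answer, for unambiguous languages, to Bucher's density problem [2], which Maslic and Shallit [10] have recently answered in the negative for context free languages in general.

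The proof substitutes matrices for the letters. If $L-K$ cannot be pumped, a theorem on joint spectral radii shows that the resulting algebraic functions are rational. Invariant theory then locates a pole at a tuple of matrices whose graph consists of disjoint cycles, and this pole produces words that can be pumped after all.

**Definition 1** *A **paired loop** is a set $\{\vec x\vec u^n\vec y\vec v^n\vec z:n\in\mathbb N\}$ with $\vec u\vec v\ne\epsilon$. A language with characteristic function $f$ is **decoupled** if for all $\vec x,\vec u,\vec y,\vec v,\vec z$ the matrix $(f(\vec x\vec u^m\vec y\vec v^n\vec z))_{m,n\in\mathbb N}$ has only finitely many different columns.*

Counter free languages are decoupled, since the columns agree from $n=k$ on.

We quote two theorems. The first combines the description of bounded unambiguous languages in [3] with the closure of unambiguous languages under inverse homomorphisms and intersection with regular sets [3, 4].

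**Theorem 2 (Ginsburg and Ullian)** *Let $L$ be unambiguous and $\vec w_1,\dots,\vec w_m$ nonempty. Then $\{\mathbf n\in\mathbb N^m:\vec w_1^{\,n_1}\cdots\vec w_m^{\,n_m}\in L\}$ is a finite disjoint union of sets $\mathbf c+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_r$, in each of which the $\mathbf p_i$ are linearly independent and have at most two nonzero coordinates.*

For a bounded operator $B$ on a complex Banach space, let $\rho(B)$ be its spectral radius. Let $\|B\|_\chi$ be the infimum of all $r$ such that the image of the unit ball is covered by finitely many balls of radius $r$. By Nussbaum [12], the resolvent $(\lambda-B)^{-1}$ is meromorphic for $|\lambda|>\lim_n\|B^n\|_\chi^{1/n}$. The second theorem is the generalised Berger–Wang formula ([16]; see [11, Theorem 1.3]).

**Theorem 3 (Shulman and Turovskii)** *Let $\mathsf B$ be a finite nonempty set of bounded operators on a Banach space, and $\mathsf B^n$ the set of products of $n$ of them. Then*

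$$\lim_n\max_{B\in\mathsf B^n}\|B\|^{1/n}=\max\Big\{\lim_n\max_{B\in\mathsf B^n}\|B\|_\chi^{1/n},\ \limsup_n\max_{B\in\mathsf B^n}\rho(B)^{1/n}\Big\}.$$

From here to Theorem 12 we fix unambiguous languages $K\subseteq L$, put $T:=L-K$, and let $f$ be the characteristic function of $T$. We begin with the bounded case. The use of denominators for bounded languages follows Makarov [9] and Koechlin [6].

**Lemma 4** *Suppose that $T$ contains no paired loop. Then $T\cap\vec w_1^{\,*}\cdots\vec w_m^{\,*}$ is finite for all $\vec w_1,\dots,\vec w_m$, and $T$ is decoupled.*

**Proof.** We may assume the $\vec w_i$ nonempty. Put $S:=\{\mathbf n:\vec w_1^{\,n_1}\cdots\vec w_m^{\,n_m}\in T\}$ and $\Phi:=\sum_{\mathbf n\in S}\zeta^{\mathbf n}$, a power series in $m$ commuting variables. Apply Theorem 2 to $L$ and $K$. We find that $S$ is semilinear, being a difference of semilinear sets. Moreover, as $K\subseteq L$, the series $\Phi$ becomes a polynomial when multiplied by finitely many factors $1-\zeta^{\mathbf p}$, where each $\mathbf p\in\mathbb N^m$ has one or two nonzero coordinates.

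For such a $\mathbf p$ and any $\mathbf c$, the set $\{n\in\mathbb N:\mathbf c+n\mathbf p\in S\}$ is ultimately periodic. If it were infinite, it would contain an infinite arithmetic progression, and $T$ would contain a paired loop. So $S$ meets every line $\mathbf c+\mathbb Z\mathbf p$ in a finite set. The same then holds for the support of any polynomial multiple $\Psi$ of $\Phi$. If $(1-\zeta^{\mathbf p})\Psi$ is a polynomial, then $\Psi$ is supported on finitely many of these lines, and so is a polynomial too. Removing the factors one at a time, we see that $S$ is finite.

Now consider the matrix of Definition 1. If $\vec u,\vec v\ne\epsilon$, it has finitely many nonzero entries by what we have just shown. If $\vec v=\epsilon$, its columns are equal. If $\vec u=\epsilon$, each column is constantly $0$ or constantly $1$. □

A **series** is a function $h:A^*\to\mathbb C$, also written $\sum h(\vec w)\vec w$. Series are multiplied by concatenation. The left and right derivatives are $(\partial_{\vec u}h)(\vec w):=h(\vec u\vec w)$ and $(\partial'_{\vec u}h)(\vec w):=h(\vec w\vec u)$. For a letter $a$ we have $\partial_a(gh)=(\partial_ag)h+g(\epsilon)\partial_ah$. Call $h$ **slow** if for every $\theta>1$ the numbers $|h(\vec w)|\theta^{-|\vec w|}$ are bounded.

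The next lemma says that, for solutions of certain linear systems, slowness can be tested on powers.

**Lemma 5** *Let $c$ be a column of $d$ series satisfying $c=b+Jc$, where the entries of the column $b$ and of the matrix $J$ are bounded series and $J(\epsilon)=0$. Let $g$ be a $\mathbb C$-linear combination of the entries of $c$. If $n\mapsto g(\vec x\vec u^n\vec y)$ is polynomially bounded for all $\vec x,\vec u,\vec y$, then $g$ is slow.*

**Proof.** Let $\ell^\infty$ be the space of bounded series with the supremum norm. For a row $\mu\in(\ell^\infty)^d$ and $\eta\in\ell^\infty$ put $\kappa(\mu,\eta):=\mu c+\eta$. Each coefficient of this series depends continuously on $(\mu,\eta)$. So the kernel of $\kappa$ is closed, and its image $\mathcal E$, with the quotient norm, is a Banach space on which all coefficients are continuous.

From $\partial_ac=\partial_ab+(\partial_aJ)c$ we get

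$$\partial_a\kappa(\mu,\eta)=\kappa\big(\partial_a\mu+\mu(\epsilon)\partial_aJ,\ \partial_a\eta+\mu(\epsilon)\partial_ab\big).$$

Thus $\partial_a$ acts on $\mathcal E$, and lifts to the sum of a contraction and a bounded operator of finite rank. Products of such sums have the same form. Hence $\|\partial_{\vec w}\|_\chi\le1$ on $\mathcal E$ for every $\vec w$.

Let $\mathcal V\subseteq\mathcal E$ be the closed span of all $\partial_{\vec x}g$. It is invariant under the $\partial_a$. Moving the centres of covering balls into $\mathcal V$ at most doubles their radii, so $\|\partial_{\vec w}\|_\chi\le2$ on $\mathcal V$ for every $\vec w$.

Let $B$ be the restriction of some $\partial_{\vec u}$ to $\mathcal V$. Its resolvent is meromorphic for $|\lambda|>1$. Suppose that it has a pole $\lambda_0$ there, with spectral projection $\Pi\ne0$. There are $\vec x,\vec y$ with $(\Pi\partial_{\vec x}g)(\vec y)\neq0$, and this number is the residue at $\lambda_0$ of $((\lambda-B)^{-1}\partial_{\vec x}g)(\vec y)$. But for large $|\lambda|$ that function equals $\sum_ng(\vec x\vec u^n\vec y)\lambda^{-n-1}$, which is holomorphic on all of $|\lambda|>1$. This is a contradiction, so $\rho(B)\le1$.

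By Theorem 3, the norms of the $\partial_{\vec w}$ on $\mathcal V$ are $O(\theta^{|\vec w|})$ for every $\theta>1$. Since $g(\vec w)=(\partial_{\vec w}g)(\epsilon)$, the claim follows. □

We now bring in the grammars. Conversion to quadratic Greibach normal form can be done so as to preserve the number of derivations of each word [15, Chapter IV]. Take such grammars for $L-\{\epsilon\}$ and $K-\{\epsilon\}$, without useless symbols, and let $\mathcal X$ be the disjoint union of their sets of nonterminals. Each nonterminal derives each word at most once, and we identify it with the characteristic series of the language it derives. Padding the rules with the series $1$, we may write

$$X=\sum_{X\to aYZ}aYZ\qquad(X\in\mathcal X;\ Y,Z\in\mathcal X\cup\{1\}).\tag{1}$$

The series $f$ is a linear combination of $\mathcal X\cup\{1\}$. Let $\mathcal R$ be the $\mathbb C$-algebra generated by $A$ and $\mathcal X$. By (1) it is closed under left derivatives. All homomorphisms below are unital and $\mathbb C$-linear.

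**Lemma 6** *Let $\sigma:\mathcal R\to\mathrm{Mat}_N(\mathbb C)$ be a homomorphism, and let $g(\vec w)$ be a fixed entry of $\sigma(\partial_{\vec w}f)$. If $n\mapsto g(\vec x\vec u^n\vec y)$ is polynomially bounded for all $\vec x,\vec u,\vec y$, then $g$ is slow.*

**Proof.** Put $c_X:=\sum_{\vec w}\sigma(\partial_{\vec w}X)\vec w$, a series with matrix coefficients. Then $c_1=I$. We have

$$\partial_{\vec w}(YZ)=(\partial_{\vec w}Y)Z+\sum_{\vec w=\vec w_1\vec w_2,\ \vec w_2\ne\epsilon}Y(\vec w_1)\,\partial_{\vec w_2}Z,$$

so (1) gives, for $X\in\mathcal X$,

$$c_X=\sigma(X)+\sum_{X\to aYZ}\Big(a\,c_Y\,\sigma(Z)+aY\big(c_Z-\sigma(Z)\big)\Big).\tag{2}$$

The series $a$ and $aY$ are bounded and have no constant term. Read entry by entry, (2) is therefore a system to which Lemma 5 applies. □

Lemma 6 has a mirror image, obtained from grammars for the reversed languages by reversing words and transposing matrices. It concerns the $\partial'_{\vec w}f$ and an algebra $\mathcal R'$ containing them. This algebra is again generated by the letters and finitely many characteristic series of context free languages.

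For a tuple $M=(M_a)_{a\in A}$ of $N\times N$ matrices, let $M_{\vec w}$ be the product along $\vec w$, and put $h[M]:=\sum h(\vec w)M_{\vec w}$ whenever the sum converges formally. If $M$ is complex and $t$ is a variable, then $h\mapsto h[tM]$ is a homomorphism into $\mathrm{Mat}_N(\mathbb C[[t]])$.

Given a complex tuple $M$, let $\mathcal O\subseteq\mathbb C[[t]]$ be the algebra generated by $t$ and the entries of the $X[tM]$, $X\in\mathcal X$, and let $F$ be its field of fractions. All members of $\mathcal O$ converge on

$$\Delta:=\Big\{t\in\mathbb C:|t|\sum_a\|M_a\|<1\Big\},$$

where $\|\cdot\|$ is an operator norm. They are also algebraic over $\mathbb C(t)$, because (1) gives a square polynomial system for the entries whose Jacobian is the identity modulo $t$. A homomorphism $\mathcal O\to\mathbb C$ amounts to evaluating these algebraic functions at some point on some branch.

**Lemma 7** *Suppose that $T$ is decoupled. For every homomorphism $\psi:\mathcal O\to\mathbb C$, the entries of $\psi\big((\partial_{\vec w}f)[tM]\big)$ are slow functions of $\vec w$.*

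**Proof.** Fix $\vec x$, $\vec u\ne\epsilon$, $\vec y$ and a matrix position $(i,j)$. Put

$$h_m:=(\partial_{\vec x\vec u^m\vec y}f)[tM]_{ij}\in\mathcal O,\qquad H:=\sum_mh_ms^m.$$

By Lemma 6, applied to $\sigma(h):=\psi(h[tM])$, it suffices to show that $\psi(h_m)$ is polynomially bounded. We show that $(1-s^p)^dH$ is a polynomial in $s$ for some $p\ge1$ and some $d$. Then the $h_m$, and with them the $\psi(h_m)$, ultimately satisfy an integer linear recurrence whose characteristic roots are roots of unity, as required.

Form a labelled graph from a path spelling $\vec x\vec y$ by attaching a cycle spelling $\vec u$ at the vertex reached by $\vec x$. Give one edge of the cycle the weight $s$ and all other edges the weight $1$. Let $P=(P_a)$ be the weighted adjacency matrices. Long products of the $P_a$ are divisible by high powers of $s$, so $h\mapsto h[P]$ is a homomorphism defined on all series. The entry of $h[P]$ belonging to the two ends of the path is $\sum_mh(\vec x\vec u^m\vec y)s^m$.

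With at most one exception, the paths between two given vertices spell words $\vec x'\vec u^m\vec y'$ with fixed $\vec x',\vec y'$. By Parikh's theorem, membership of these words in a context free language is ultimately periodic in $m$. So there is a $p\ge1$ such that for all $h\in\mathcal R\cup\mathcal R'$ the entries of $h[P]$ lie in

$$\Lambda:=\mathbb C[s,(1-s^p)^{-1}].$$

We first claim that $H\in F(s)$. The system (2) holds also for $\sigma(h):=h[tM]$. Write it as $c=b+Jc$, where now the entries of $b$ and $J$ are $\mathcal O$-linear combinations of the series $1$, $a$ and $aY$. Substituting $P$ gives $c[P]=b[P]+J[P]c[P]$, with $b[P]$ and $J[P]$ over $F(s)$. Since $J(\epsilon)=0$, the matrix $J[P]$ is nilpotent at $s=0$, and so $I-J[P]$ is invertible over $F(s)$. As $H$ is a linear combination of entries of $c[P]$, the claim follows.

Next we expand $H$ in the other variable:

$$H=\sum_{\vec w}r_{\vec w}(s)\,(M_{\vec w})_{ij}\,t^{|\vec w|},\qquad r_{\vec w}(s):=\sum_mf(\vec x\vec u^m\vec y\vec w)s^m.$$

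Here $r_{\vec w}$ is a fixed entry of $(\partial'_{\vec w}f)[P]$, so $H\in\Lambda[[t]]$. Let $s_0\in\mathbb C$ with $s_0^p\ne1$. Evaluating $h[P]$ at $s_0$ is a homomorphism on $\mathcal R'$. Since $T$ is decoupled, only finitely many series $r_{\vec w}$ occur as $\vec w$ runs through any set $\vec y'\vec v^{\,*}\vec z$. By the mirror image of Lemma 6, $\vec w\mapsto r_{\vec w}(s_0)$ is slow. Hence the power series $H(s_0,t)$ converges on $\Delta$.

Finally write $H=U/V$, with $U,V\in\mathcal O[s]$ coprime in $F[s]$, and let $d$ be the degree of $V$ in $s$. There are $U_1,V_1\in\mathcal O[s]$ and $0\ne e\in\mathcal O$ with $U_1U+V_1V=e$. Thus $V\cdot(U_1H+V_1)=e$ in $\Lambda[[t]]$. Substituting $s=s_0$ gives an identity between holomorphic functions on $\Delta$. So if $t_0\in\Delta$ and $e(t_0)\ne0$, every zero of $V(s,t_0)$ is a $p$th root of unity, and $V(s,t_0)$ divides $(1-s^p)^d$.

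The coefficients of the remainder of $(1-s^p)^d$ modulo $V$ in $F[s]$ are meromorphic on $\Delta$, and we have shown that they vanish outside a countable set. So $V$ divides $(1-s^p)^d$ in $F[s]$. □

If $f[tM]$ had two branches, their difference would violate this bound.

**Lemma 8** *Suppose that $T$ is decoupled. For every complex tuple $M$, the entries of $f[tM]$ are rational functions of $t$. If $\mathbf M$ is the tuple of $N\times N$ matrices whose entries are independent commuting variables, then the entries of $f[\mathbf M]$ are rational functions of these variables.*

**Proof.** Suppose that an entry $\phi$ of $f[tM]$ is not in $\mathbb C(t)$. Choose $0\ne e\in\mathbb C[t]$ such that $\mathcal O[1/e]$ is integral over $\mathbb C[t,1/e]$. The minimal polynomial of $\phi$ has degree at least two and coefficients in $\mathbb C[t,1/e]$. Pick $t_0\in\Delta$ at which neither $e$ nor the discriminant of this polynomial vanishes. Two of its roots at $t_0$ define two homomorphisms on $\mathbb C[t,1/e,\phi]$. By integrality these extend, and yield $\psi_1,\psi_2:\mathcal O\to\mathbb C$ with

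$$\psi_1(t)=\psi_2(t)=t_0,\qquad\psi_1(\phi)\ne\psi_2(\phi).$$

Put $\delta(\vec w):=\psi_1((\partial_{\vec w}f)[tM])-\psi_2((\partial_{\vec w}f)[tM])$. From $\partial_{\vec w}f=f(\vec w)+\sum_aa\,\partial_{\vec wa}f$ we get $\delta(\vec w)=t_0\sum_aM_a\delta(\vec wa)$, and hence

$$\delta(\epsilon)=t_0^n\sum_{|\vec w|=n}M_{\vec w}\,\delta(\vec w)$$

for every $n$. By Lemma 7 the entries of $\delta$ are slow. As $t_0\in\Delta$, the right hand side tends to $0$. But $\delta(\epsilon)\neq0$, a contradiction.

For the second claim, apply the first to a tuple whose entries are algebraically independent over the rationals. A rational power series in one variable is rational over any field containing its coefficients. So each entry $\phi$ of $f[t\mathbf M]$ satisfies $V(t,\mathbf M)\phi=U(t,\mathbf M)$ for polynomials $U$ and $V\ne0$. This is an identity in $\mathbb C[t][[\mathbf M]]$. Substitute a number $t_0\ne0$ with $V(t_0,\mathbf M)\ne0$, and rescale the variables. □

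Assume that $T$ is decoupled, and let $D_N$ be the least common denominator of the entries of $f[\mathbf M]$. We use the following standard fact. If $U$ and $V$ are coprime polynomials, and $V$ divides $U$ in the ring of formal power series at some point, then $V$ does not vanish at that point. (Completion is faithfully flat, so $V$ divides $U$ already in the local ring.)

In particular, we may normalise $D_N(0)=1$. For an invertible complex matrix $C$ we have $f[C\mathbf MC^{-1}]=Cf[\mathbf M]C^{-1}$. Hence $D_N$ is **invariant**, that is, $D_N(C\mathbf MC^{-1})=D_N(\mathbf M)$.

**Lemma 9** *Suppose that $T$ is decoupled. Split a system of linear coordinates on the space of tuples into two groups $\alpha$ and $\beta$, and expand $f[\mathbf M]=\sum_\nu f_\nu(\alpha)\beta^\nu$. The entries of the matrices $f_\nu$ are rational functions. If they are all defined at $\alpha_0$, then $D_N(\alpha_0,0)\ne0$.*

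**Proof.** Let $U/V$ be an entry of $f[\mathbf M]$ in lowest terms. Since $V(0)\neq0$, its expansion $\sum\phi_\nu\beta^\nu$ has coefficients in $\mathbb C[\alpha,V(\alpha,0)^{-1}]$. If all $\phi_\nu$ are defined at $\alpha_0$, the identity $U=V\sum\phi_\nu\beta^\nu$ shows that $V$ divides $U$ in $\mathbb C[[\alpha-\alpha_0,\beta]]$. So $V(\alpha_0,0)\ne0$. □

The degree of $D_N$ may grow with $N$. The point of the next proof is that its first nonconstant term nevertheless appears in bounded degree.

**Lemma 10** *Suppose that $T$ is decoupled and infinite. Then for some $N$ the polynomial $D_N$ has a nonzero homogeneous component of a degree $j$ with $1\le j\le N$.*

**Proof.** Let $N$ be arbitrary for now, and let $E$ be the matrix unit in position $(1,1)$. Choose coordinates, with $\alpha$ a single variable, such that every $\mathbf M_a$ is $\alpha E$ plus terms linear in $\beta$. Expand $X[\mathbf M]=\sum_\nu X_\nu(\alpha)\beta^\nu$. For $X\in\mathcal X$ we have $X_0=\overline XE$, where $\overline X:=\sum X(\vec w)\alpha^{|\vec w|}$. For $X=1$ we have $X_0=I$, and all other $X_\nu$ vanish.

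Let $\nu\ne0$ and $X\in\mathcal X$. Comparing coefficients in (1), we see that the entries of

$$X_\nu-\sum_{X\to aYZ}\alpha E\,(Y_\nu Z_0+Y_0Z_\nu)\tag{3}$$

are polynomials in $\alpha$ and in entries of matrices $Y_{\nu'}$ with $|\nu'|<|\nu|$. The matrices $E$, $Y_0$ and $Z_0$ are diagonal. So for each position $(i,l)$ we obtain a separate linear system for the unknowns $(X_\nu)_{il}$, $X\in\mathcal X$. Its matrix is the identity modulo $\alpha$, and depends only on whether $i=1$ and whether $l=1$. Thus at most four matrices occur, and they depend neither on $\nu$ nor on $N$.

Let $\mathcal O_1\subseteq\mathbb C[[\alpha]]$ be the algebra generated by $\alpha$, the $\overline X$, and the inverses of the determinants of these matrices. By induction on $|\nu|$, all entries of all $X_\nu$, and hence of all $f_\nu$, lie in $\mathcal O_1$.

The algebra $\mathcal O_1$ is finitely generated and consists of algebraic functions. So there is $0\ne e\in\mathbb C[\alpha]$, independent of $N$, such that $\mathcal O_1[1/e]$ is integral over $\mathbb C[\alpha,1/e]$. The latter ring is integrally closed, and so contains every rational function in $\mathcal O_1$. By Lemma 9, every zero of $q(\alpha):=D_N(\alpha,0)$ is a zero of $e$.

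Now take $N>\deg e$. The $(1,1)$ entry of $f_0$ is $\sum_n|T\cap A^n|\alpha^n$. This is not a polynomial, but its product with $q$ is one. So $q$ is not constant, and

$$q=\prod_{i=1}^r(1-\theta_i\alpha)^{m_i}$$

with distinct $\theta_i\ne0$, with $m_i\ge1$, and with $1\le r\le N$. The coefficient of $\alpha^j$ in $-\alpha q'/q$ is $\sum_im_i\theta_i^j$ for $j\ge1$. By Vandermonde's determinant these numbers cannot vanish for all of $j=1,\dots,r$. Hence $q\not\equiv1$ modulo $\alpha^{r+1}$, and the claim follows. □

Regard the variable $(\mathbf M_a)_{il}$ as an edge from $i$ to $l$ with label $a$. A **cycle system** on $\{1,\dots,j\}$ is a set $\Gamma$ of labelled edges in which each of these vertices has exactly one incoming and one outgoing edge, and no other vertex occurs. Let $m_\Gamma$ be the product of its $j$ variables.

**Lemma 11** *Let $D$ be a nonzero invariant polynomial, homogeneous of degree $j$ with $1\le j\le N$. Then the monomial $m_\Gamma$ occurs in $D$ for some cycle system $\Gamma$ on $\{1,\dots,j\}$.*

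**Proof.** The invariant polynomials are generated by the traces of the $\mathbf M_{\vec w}$ (see [13]). A product of traces of total degree $j$ has the form

$$\tau_\Gamma=\sum_{\iota:\{1,\dots,j\}\to\{1,\dots,N\}}\ \prod_{(i\xrightarrow{a}l)\in\Gamma}(\mathbf M_a)_{\iota(i)\iota(l)},$$

where $\Gamma$ is a cycle system with one cycle for each trace. It depends only on the isomorphism type of $\Gamma$. So $D=\sum\gamma_\Gamma\tau_\Gamma$, the sum being over pairwise nonisomorphic cycle systems.

A term of $\tau_{\Gamma'}$ equals $m_\Gamma$ exactly if $\iota$ is an isomorphism from $\Gamma'$ onto $\Gamma$. So the coefficient of $m_\Gamma$ in $D$ is a positive multiple of $\gamma_\Gamma$, and some $\gamma_\Gamma$ is nonzero. □

**Theorem 12** *Let $K\subseteq L$ be unambiguous context free languages. If $L-K$ is infinite, it contains a paired loop.*

**Proof.** Suppose that $T=L-K$ is infinite and contains no paired loop. By Lemma 4 it is decoupled. The homogeneous components of an invariant polynomial are invariant. So Lemmas 10 and 11 give an $N$ and a nonempty cycle system $\Gamma$ such that $m_\Gamma$ occurs in $D_N$.

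Let $\alpha$ be the variables of the edges of $\Gamma$, and $\beta$ the remaining ones. Then $D_N(\alpha,0)$ is not constant, and therefore has a zero. By Lemma 9, some entry of some $f_\nu$ is not a polynomial.

An entry of $\mathbf M_{\vec w}$ is a sum over paths spelling $\vec w$. So infinitely many words of $T$ are spelled by paths which take exactly $|\nu|$ steps outside $\Gamma$. Before, between and after these steps, such a path can only run along a single cycle of $\Gamma$. Hence all these words lie in a finite union of sets $\vec w_1^{\,*}\cdots\vec w_m^{\,*}$. This contradicts Lemma 4. □

We draw some consequences, beginning with $L=A^*$. Let $\xi$ be an infinite word. If a paired loop consists of prefixes of $\xi$, then $\xi$ is ultimately periodic. So if $\xi$ is not ultimately periodic, *no* infinite set of its prefixes has an unambiguous complement. The set of all prefixes is the case treated in [1].

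If a paired loop consists of subwords of $\xi$, then $\xi$ contains all powers of some nonempty word. This is impossible if $\xi$ is uniformly recurrent and not periodic. For every such $\xi$, therefore, no infinite set of subwords has an unambiguous complement. This extends the theorem of [14] on the Thue–Morse word. It covers, for instance, the Sturmian words, which have $n+1$ subwords of length $n$ and so escape the counting argument used there.

Bucher [2] asked whether, between two nested context free languages with infinite difference, there is always a third that differs infinitely from both. The counterexample in [10] shows that some hypothesis is needed. Unambiguity is enough.

**Theorem 13** *Let $K\subseteq L$ be unambiguous and $L-K$ infinite. Then there is an unambiguous $K'$ with $K\subseteq K'\subseteq L$ such that $K'-K$ and $L-K'$ are both infinite.*

**Proof.** Take a paired loop in $L-K$ and put $K':=K\cup\{\vec x\vec u^{2n}\vec y\vec v^{2n}\vec z:n\in\mathbb N\}$. Different exponents give words of different lengths. So the added set is infinite and unambiguous, and the words with odd exponents remain in $L-K'$. A disjoint union of two unambiguous languages is unambiguous. □

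We return to the question of the opening. Let $L$ be unambiguous and $R$ regular. Then $L\cap R$ is unambiguous, so Theorem 12 applies to both $L-R$ and $R-L$. Every paired loop contains a word that is not $k$-power free. This gives ① below, and ② is the case $R=A^*$. Item ③ is Lemma 8 with $K=\varnothing$, $N=1$ and all $M_a=1$. We have not settled the wider question whether every unambiguous member of $\mathbb Q_k(A)$ is regular.

**Theorem 14** *Let $A$ be a finite alphabet and $k\ge2$.*

① *If an unambiguous language and a regular language differ only on $k$-power free words, then they differ on finitely many words.*

② *If $T$ is a set of $k$-power free words, then the counter free language $A^*-T$ is unambiguous if and only if $T$ is finite.*

③ *If $L\in\mathbb Q_k(A)$ is unambiguous, then $\sum_n|L\cap A^n|\,t^n$ is a rational function.* □
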